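# Exact SDP relaxations for quaternionic quadratic programs with nonnegative cycles, and the convexity of rotation averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exactness condition for the standard semidefinite programming (SDP) relaxation of quadratically constrained quadratic programs (QCQPs) with real, complex or quaternionic variables, on an arbitrary sparsity graph. Suppose that the relaxation is feasible and its dual is strictly feasible. The relaxation is then exact if the negated off-diagonal entries of the dual feasible slack matrices lie in convex cones, none a subspace, whose products around cycles have nonnegative real part.

The same method determines when rotation averaging in $SO(3)$ is a convex problem. On a connected graph in which no cycle of measurements composes to a half-turn, the following are equivalent:

- the geodesic least-squares estimate is unique, up to a global rotation, for all positive weights;
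- the attainable lower bounds on the cosines of the half residual angles form a convex set;
- this set is described by an explicit SDP;
- the measurements lift to quaternions whose product around every cycle has positive real part.

In particular, if every cycle closes with an error below $120^\circ$, then for all positive weights the estimate is unique and is found by convex optimization. The constant $120^\circ$ is best possible.

**Key words.** Quadratically constrained quadratic programs, Exact semidefinite relaxations, Quaternions, Perron–Frobenius theorem, Rotation averaging.

**AMS Classification.** 90C20, 90C22, 90C26, 15B33, 05C22.

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. We study the QCQP

$$
\min\{x^*Q^0x \mid x^*Q^px\le b_p\ (p\in[m]),\ x\in\mathbb F^n\}, \tag{P}
$$

where $Q^0,\dots,Q^m$ are Hermitian and $[m]=\{1,\dots,m\}$. With $A\bullet X=\operatorname{Re}\operatorname{tr}(AX)$, its SDP relaxation and the dual of that relaxation are

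$$
\min\{Q^0\bullet X \mid Q^p\bullet X\le b_p\ (p\in[m]),\ X\succeq O\}, \tag{P$_R$}
$$

$$
\max\Big\{-b^Ty \;\Big|\; S(y):=Q^0+\sum_{p=1}^m y_pQ^p\succeq O,\ y\ge 0\Big\}. \tag{D$_R$}
$$

The relaxation is *exact* if it has an optimal solution of the form $xx^*$. For $\mathbb F=\mathbb H$, problem (P) is a real QCQP in $4n$ variables, and the usual real relaxation has the same value as (P$_R$).

For real data, Kim and Kojima [14] proved exactness when all off-diagonal entries are nonpositive. Sojoudi and Lavaei [21] replaced this by a sign condition on the cycles of the sparsity graph. Azuma, Fukuda, Kim and Yamashita treated forests [2] and bipartite graphs [3] by a dual approach in the spirit of Burer and Ye [6]. They test the entries of $S(y)$ over the dual feasible set and deduce that $\operatorname{rank}S(y)\ge n-1$. The paper [3] ends by asking for wider classes. Kojima, Kim and Arima [15] recently showed how to assemble exact subproblems, including those with the real sign condition, into larger ones.

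For complex data, there are conditions for trees [4] and for special coefficients on graphs with edge-disjoint cycles [21].

In the real sign conditions, a change of signs of the variables makes every off-diagonal entry of $S(y)$ nonpositive, and the Perron–Frobenius theorem applies. We show that the rank bound survives when no such change exists and the entries do not commute. It suffices that the products of the entries of $-S(y)$ around cycles have nonnegative *real part*.

This weaker condition turns out to be the right one for *rotation averaging* [11], a basic problem in computer vision and robotics. Given noisy measurements $M_e\in SO(3)$ of $R_iR_j^{-1}$ on the edges $e=(i,j)$ of a connected graph, one solves

$$
\min_{R_1,\dots,R_n\in SO(3)}\ \sum_e w_e\,\alpha_e(R)^2,\qquad \alpha_e(R)=\angle(R_i^{-1}M_eR_j), \tag{RA}
$$

where $\angle\in[0,\pi]$ is the rotation angle.

On two vertices, (RA) asks for a Riemannian mean, which is unique when the data lie in a small enough ball [1]. On general graphs it has local minima, and its local convexity was studied in [22].

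Global guarantees have mostly concerned the chordal cost and its matrix relaxation. They cover a single cycle [5, 7], or assume noise or residuals below a level that depends on the instance or its Laplacian spectrum [7, 17, 18]. Fredriksson and Olsson [9] used a quaternionic relaxation. There a second difficulty arises: each measurement has two quaternion lifts, and the signs must be fixed in advance [10, 11].

Our contributions are the following.

- We prove a Perron–Frobenius theorem for Hermitian matrices over $\mathbb F$ on a connected graph whose cycle products have nonnegative real part (Theorem 3.2). It also shows that positive semidefiniteness survives every change of edge signs.
- Under primal feasibility and dual strict feasibility, we deduce an exactness condition for any graph and any number of constraints (Theorem 3.5). Under that assumption it contains the conditions of [2, 3, 4, 14] and the real condition of [21].
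- When no cycle of measurements composes to a half-turn, we characterize the data for which (RA) has a unique solution, up to a global rotation, for all positive weights (Theorem 4.3). For these data a spanning tree gives the optimal signs, and one convex program gives the global minimizer (Theorem 4.2).
- We obtain two sharp thresholds that do not depend on the graph or the weights (Corollary 4.4). It suffices that every cycle closes with an error below $2\pi/3$, or that the noise angles on every cycle sum to less than $\pi$.

Two tools are borrowed. Lemma 3.1 is the loop-erased walk expansion of a Green function [16]. The induction in Theorem 3.2(ii) is of the kind used by Shearer [20] and Scott and Sokal [19] for independence polynomials. Cycle expansions with quaternionic weights appear in Kenyon [13], and a nonnegative real part on all cycles has served as a hypothesis for sampling spanning forests [8, 12]. We are not aware of an earlier use of this hypothesis for exactness or uniqueness.

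The following instance illustrates the results.

**Example 1.1.** Let $A\in\mathbb H^{4\times4}$ be Hermitian with zero diagonal and

$$
A_{12}=1-\mathbf i,\quad A_{23}=1-\mathbf j,\quad A_{31}=1-\mathbf k,\quad A_{14}=A_{24}=A_{34}=1.
$$

For $c_{ij}\in[-1,1]$ and real $b,t_{ij}$, consider

$$
\begin{array}{rl}
\min & 2\sum_{i<j}c_{ij}\operatorname{Re}(\bar x_iA_{ij}x_j)-5\|x\|^2\\
\text{s.t.} & x^*(4I-A)x\le b,\quad |x_i|^2\ge1\ (i\in[4]),\quad \operatorname{Re}(\bar x_iA_{ij}x_j)\ge t_{ij}\ (i<j).
\end{array}
$$

The graph is complete, the entries do not commute, and the data can have opposite signs on an edge. We will see that the relaxation is exact whenever it is feasible.

Section 2 fixes notation and recalls the bipartite condition. Section 3 proves the results on QCQPs, and Section 4 those on rotation averaging. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

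Scalars act on $\mathbb F^n$ from the right. The spectral theorem, Schur complements and self-duality of the positive semidefinite cone hold over $\mathbb H$ as they do over $\mathbb C$; see [23]. We use that $\operatorname{Re}(ab)=\operatorname{Re}(ba)$ and that Hermitian matrices have real diagonals. The principal submatrix of $L$ on a set $U$ is $L[U]$.

For $a\ne0$, put $\arg a=\arccos(\operatorname{Re}a/|a|)\in[0,\pi]$. The triangle inequality on the unit sphere gives

$$
\arg(ab)\le\arg a+\arg b. \tag{1}
$$

### 2.1 Aggregated sparsity pattern and cycle products

The *aggregated sparsity pattern graph* of (P) has vertex set $[n]$. It joins $i\ne j$ when $Q^p_{ij}\neq0$ for some $p\in\{0,\dots,m\}$.

We also use loopless graphs $G=(V,E)$ with parallel edges, where $V=[n]$. Paths and cycles do not repeat vertices. Two distinct parallel edges form a cycle of length two.

Each edge gives two opposite arcs $e$ and $\bar e$. *Gains* are numbers $a_e\in\mathbb F\setminus\{0\}$ with $a_{\bar e}=\overline{a_e}$. For a walk $W=(e_1,\dots,e_k)$, put $a(W)=a_{e_1}\cdots a_{e_k}$, with $a(W)=1$ if $k=0$.

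For a cycle $C$, the number $\operatorname{Re}a(C)$ depends on neither the starting vertex nor the direction. The gains have *nonnegative cycles* if $\operatorname{Re}a(C)\ge0$ for every cycle. They have *positive cycles* if all these inequalities are strict.

For $\lambda\in\mathbb R^n$, define the Hermitian matrix $L=L(\lambda,a)$ by

$$
L_{ii}=\lambda_i,\qquad L_{ij}=-\sum_{e:\,i\to j}a_e\quad(i\ne j).
$$

For an arc $e:i\to j$ and a Hermitian matrix $X$, put $\tau_e(X)=\operatorname{Re}(a_eX_{ji})$. Then $\tau_{\bar e}=\tau_e$ and $\tau_e(xx^*)=\operatorname{Re}(\bar x_ia_ex_j)$. For $w\in\mathbb R^E$, writing $wa=(w_ea_e)$, we have

$$
L(\lambda,wa)\bullet X=\sum_i\lambda_iX_{ii}-2\sum_{e\in E}w_e\tau_e(X). \tag{2}
$$

### 2.2 Conditions for exact SDP relaxations with bipartite structures

**Assumption 2.1.** Problem (P$_R$) is feasible, and $S(\bar y)\succ O$ for some $\bar y\ge0$.

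Every feasible $X$ satisfies $S(\bar y)\bullet X\le Q^0\bullet X+b^T\bar y$. Hence the optimal set of (P$_R$) is nonempty and compact under this assumption.

Azuma et al. [3, Section 4.2] work under an assumption that implies Assumption 2.1. They prove exactness for $\mathbb F=\mathbb R$ when the aggregated sparsity pattern graph is bipartite and $S(y)_{ij}>0$ for every edge $ij$ and every dual feasible $y$. We follow their plan of bounding the rank of a dual matrix, with a different rank theorem.

## 3 Conditions for exact SDP relaxations with nonnegative cycles

### 3.1 Hermitian matrices with nonnegative cycles

Let $L=L(\lambda,a)$, and suppose that $L[U]\succ O$. For $u\in U$ and $v\notin U$, put

$$
g_U(u)=(L[U]^{-1})_{uu}>0,\qquad \rho_U(v)=\lambda_v-L_{vU}\,L[U]^{-1}L_{Uv}.
$$

The Schur complement formula gives $g_U(u)=1/\rho_{U\setminus u}(u)$. For a path $P$ in $G[U]$ with vertices $u_0,\dots,u_k$, put

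$$
c_U(P)=\prod_{l=0}^k g_{U\setminus\{u_0,\dots,u_{l-1}\}}(u_l)>0.
$$

**Lemma 3.1.** *For $u,u'\in U$ and $v\notin U$,*

$$
(L[U]^{-1})_{uu'}=\sum_{P}c_U(P)\,a(P), \tag{3}
$$

$$
\rho_U(v)=\lambda_v-\sum_{W=(e,P,f)}c_U(P)\operatorname{Re}a(W). \tag{4}
$$

*The first sum is over the paths from $u$ to $u'$ in $G[U]$. The second is over the closed walks that leave $v$ by an arc $e$, follow a path $P$ in $G[U]$, and return to $v$ by an arc $f$.*

*Proof.* For $u=u'$, (3) is the definition of $g_U(u)$. Otherwise let $U'=U\setminus u$. Row $u$ of the identity $L[U]^{-1}L[U]=I$, restricted to the columns $U'$, gives

$$
(L[U]^{-1})_{uU'}=-g_U(u)\,L_{uU'}\,L[U']^{-1}.
$$

Induction on $|U|$ now gives (3), because the factors $g$ are real and commute with the gains. Substituting (3) into the definition of $\rho_U(v)$ and taking real parts gives (4). ∎

Each walk $W$ in (4) is either a cycle or a walk $(e,\bar e)$. In the latter case $a(W)=|a_e|^2$.

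**Theorem 3.2.** *Let $G$ be connected, let the gains $a$ have nonnegative cycles, and suppose that $L=L(\lambda,a)\succeq O$.*

(i) *A nonzero vector in $\ker L$ has no zero entry. Consequently $\operatorname{rank}L\ge n-1$, and every proper principal submatrix of $L$ is positive definite.*

(ii) *For every $s\in\{\pm1\}^E$, we have $L(\lambda,sa)\succeq O$.*

(iii) *If $a$ has positive cycles and $L(\lambda,sa)$ is singular, then there is $\sigma\in\{\pm1\}^n$ with $s_e=\sigma_i\sigma_j$ for every arc $e:i\to j$.*

*Proof.* (i) Suppose that $0\ne z\in\ker L$ has support $U\ne V$. Choose an arc $e$ from some $v\notin U$ to some $u\in U$.

For $\delta>0$, apply (4) to $L+\delta I\succ O$. The left side is positive, and every term of the sum is nonnegative. Keeping only the walk $(e,\bar e)$ gives

$$
\lambda_v+\delta\ \ge\ |a_e|^2\big((L[U]+\delta I)^{-1}\big)_{uu}\ \ge\ \frac{|a_e|^2|z_u|^2}{\delta\|z\|^2}.
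$$

The second inequality holds because $z_U\in\ker L[U]$. Letting $\delta\to0$ gives a contradiction.

Two independent kernel vectors would have a nonzero combination with a zero entry. A kernel vector of a proper principal submatrix, extended by zeros, would lie in $\ker L$ because $L\succeq O$. This proves the two consequences.

(ii) Use primes for the quantities attached to $L'=L(\lambda,sa)$. We show by induction on $|U|$ that

$$
L'[U]\succ O\quad\text{and}\quad\rho'_U(v)\ge\rho_U(v)\qquad\text{for all }U\subsetneq V,\ v\notin U.
$$

This is clear for $U=\emptyset$. For larger $U$, let $u\in T\subseteq U$. The induction hypothesis and (i) give $L'[T\setminus u]\succ O$ and $\rho'_{T\setminus u}(u)\ge\rho_{T\setminus u}(u)>0$. Thus $L'[T]\succ O$ and $0<g'_T(u)\le g_T(u)$.

It follows that $0<c'_U(P)\le c_U(P)$ for every path $P$ in $G[U]$. By (4),

$$
\rho'_U(v)-\rho_U(v)=\sum_{W=(e,P,f)}\big(c_U(P)-s(W)\,c'_U(P)\big)\operatorname{Re}a(W), \tag{5}
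$$

where $s(W)$ is the product of the signs along $W$. Every term is nonnegative, which completes the induction.

For $U=V\setminus v$ we obtain $L'[U]\succ O$ and $\rho'_U(v)\ge\rho_U(v)\ge0$. Hence $L'\succeq O$.

(iii) If $L'$ is singular, then $\rho'_{V\setminus v}(v)=0$ for every $v$. So all terms of (5) vanish when $U=V\setminus v$. Since $\operatorname{Re}a(C)>0$, this forces $s(C)=1$ for every cycle $C$. Define $\sigma_i$ as the product of the signs on the path from vertex $1$ to $i$ in a spanning tree. ∎

### 3.2 Rank-one rounding

Call the gains *admissible* if both of the following hold:

- $\operatorname{Re}a(C)\ge0$ for every cycle of length at least three;
- for adjacent $i,j$, we have $\sum_{e:i\to j}w_ea_e\ne0$ whenever all $w_e>0$.

Gains with nonnegative cycles are admissible, since parallel gains then have nonnegative inner products.

**Lemma 3.3.** *Let $G$ be connected with admissible gains, and let $d\in\mathbb R^n$ and $w\in\mathbb R^E$ be positive. Then*

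$$
\max\Big\{\sum_e w_e\tau_e(Y)\ \Big|\ Y\succeq O,\ Y_{ii}=d_i\Big\}
$$

*has a unique solution, and it has the form $xx^*$. Moreover, there is $\lambda$ such that $L(\lambda,wa)$ is positive semidefinite with kernel spanned by $x$.*

*Proof.* The feasible set is compact and contains a positive definite matrix. By SDP duality and (2), there is $L=L(\lambda,wa)\succeq O$ with $LY=O$ for every maximizer $Y$.

Merge each class of parallel edges into one edge with gain $\sum w_ea_e\ne0$. A cycle product in the merged graph is a positive combination of products $a(C)$ with $|C|\ge3$. So the merged gains have nonnegative cycles.

By Theorem 3.2(i), $\ker L$ has dimension at most one. It contains the range of $Y\ne O$, and the diagonal of $Y$ fixes the scale. ∎

**Lemma 3.4.** *Let $G$ have admissible gains, and let $X\succeq O$. There is $x\in\mathbb F^n$ with*

$$
|x_i|^2=X_{ii}\quad(i\in V),\qquad \tau_e(xx^*)\ge\tau_e(X)\quad(e\in E).
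$$

*If the gains have nonnegative cycles, we can achieve $\tau_e(xx^*)\ge|\tau_e(X)|$ for all $e$.*

*Proof.* If $X_{ii}=0$, then row $i$ of $X$ vanishes, so we set $x_i=0$ and delete $i$. Components can be treated separately. We may therefore assume that $G$ is connected and every $d_i:=X_{ii}$ is positive.

Put $t_e=\tau_e(X)$ for the first assertion and $t_e=|\tau_e(X)|$ for the second. For $\mu>0$, let $Y_\mu$ minimize

$$
\sum_e\exp\big(\mu(t_e-\tau_e(Y))\big)\qquad\text{subject to }Y\succeq O,\ Y_{ii}=d_i.
$$

Put $\Delta_e=t_e-\tau_e(Y_\mu)$ and $w_e=\exp(\mu\Delta_e)$. By first-order optimality, $Y_\mu$ solves the problem of Lemma 3.3 with these weights. Hence $Y_\mu=x_\mu x_\mu^*$.

We claim that $\sum_e w_e\Delta_e\le0$. For the first assertion, this holds because $X$ is feasible in Lemma 3.3. For the second, choose signs with $s_e\tau_e(X)=t_e$, and take $\lambda$ from that lemma. Theorem 3.2(ii) gives

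$$
L(\lambda,swa)\bullet X\ \ge\ 0=L(\lambda,wa)\bullet Y_\mu,
$$

and the claim follows from (2).

Every real $\Delta$ satisfies $\Delta\exp(\mu\Delta)\ge\max\{\Delta,-1/\mu\}$. The claim therefore gives $\Delta_e\le|E|/\mu$ for every edge. Any limit point of $x_\mu$ as $\mu\to\infty$ has the required properties. ∎

### 3.3 Main result for QCQPs

**Theorem 3.5.** *Suppose that Assumption 2.1 holds. For each edge $ij$ of the aggregated sparsity pattern graph, let $K_{ij}=\{\bar a\mid a\in K_{ji}\}\subseteq\mathbb F$ be a closed convex cone that is not a real linear subspace. Then (P$_R$) is exact if both of the following hold.*

(C1) *For every edge $ij$ and every $y\ge0$ with $S(y)\succeq O$, we have $-S(y)_{ij}\in K_{ij}$.*

(C2) *For every cycle $i_1,\dots,i_k,i_{k+1}=i_1$ with $k\ge3$, and all $a_l\in K_{i_li_{l+1}}$, we have $\operatorname{Re}(a_1\cdots a_k)\ge0$.*

*Proof.* Let $X$ have the largest trace among the optimal solutions of (P$_R$). We first find $x$ with $|x_i|^2=X_{ii}$ and

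$$
\operatorname{Re}(\bar x_iax_j)\ge\operatorname{Re}(aX_{ji})\qquad\text{for every edge }ij\text{ and every }a\in K_{ij}. \tag{6}
$$

For each edge, choose $a^0_{ij}\in K_{ij}$ with $-a^0_{ij}\notin K_{ij}$. Take any finite subsets of the sets $K_{ij}\setminus\{0\}$ that contain these elements, and regard their members as the gains of parallel edges.

These gains are admissible. The cycle condition is (C2), and a vanishing positive combination would put $-a^0_{ij}$ in $K_{ij}$. So Lemma 3.4 gives (6) for any finite number of elements $a$. The set $\{x\mid |x_i|^2=X_{ii}\}$ is compact, so one $x$ satisfies all of (6).

Put $D=X-xx^*$. Its diagonal is zero, so (C1) and (6) give $S(y)\bullet D\ge0$ for every dual feasible $y$. Thus the problem

$$
\inf\{S(y)\bullet D\mid y\ge0,\ S(y)\succeq O\}
$$

has a nonnegative value, and $\bar y$ is a Slater point for its semidefinite constraint. Hence there is a multiplier $Z\succeq O$ with $S(y)\bullet(D-Z)\ge0$ for all $y\ge0$.

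Taking $y=0$, and then letting each $y_p$ tend to infinity, we obtain

$$
Q^p\bullet(xx^*+Z)\le Q^p\bullet X\qquad(p=0,\dots,m).
$$

So $xx^*+Z$ is optimal for (P$_R$). Its trace is $\operatorname{tr}X+\operatorname{tr}Z$. The choice of $X$ forces $Z=O$, and $xx^*$ is optimal. ∎

For polyhedral cones, (C1) is tested by one SDP for each defining inequality. It holds automatically if $-Q^p_{ij}\in K_{ij}$ for all $p$.

### 3.4 Bipartite, forest and sign-definite QCQPs

Under Assumption 2.1, particular choices of cones recover the earlier conditions.

- For $\mathbb F=\mathbb R$ and $K_{ij}=(-\infty,0]$, condition (C2) says that the graph is bipartite. This is the condition of [3], with weak inequalities in place of strict ones.
- Other real half-lines give [14] and the real cycle condition of [21].
- On a forest, (C2) is void, and we obtain the conditions of [2] and [4].

By (1), the bipartite condition also tolerates entries that leave the real axis.

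**Corollary 3.6.** *Suppose that Assumption 2.1 holds and that the aggregated sparsity pattern graph is bipartite. Let the numbers $\varepsilon_{ij}\in[0,\pi/2]$ sum to at most $\pi/2$ on every cycle. Suppose that, for every edge and every dual feasible $y$, either $S(y)_{ij}=0$ or $\arg S(y)_{ij}\le\varepsilon_{ij}$. Then (P$_R$) is exact.*

*Proof.* Take $K_{ij}=\{0\}\cup\{a\ne0\mid\arg(-a)\le\varepsilon_{ij}\}$. Every cycle is even, so the minus signs cancel and (1) gives (C2). ∎

## 4 Rotation averaging

Throughout this section, $G$ is connected and may have parallel edges. Each arc carries a measurement $M_e\in SO(3)$, with $M_{\bar e}=M_e^{-1}$. The *loop error* of a cycle $C=(e_1,\dots,e_k)$ is

$$
h(C)=\angle(M_{e_1}\cdots M_{e_k}).
$$

It depends on the measurements alone. The residuals $\alpha_e(R)$ do not change when every $R_i$ is multiplied on the right by the same rotation. Uniqueness of $R$ is always meant up to this operation.

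### 4.1 Conversion to quaternionic constraints

Let $\mathsf R$ be the homomorphism from the unit quaternions onto $SO(3)$. Its kernel is $\{\pm1\}$, and $|\operatorname{Re}q|=\cos(\angle\mathsf R(q)/2)$.

A *lift* is a choice of unit gains $q_e$ with $\mathsf R(q_e)=M_e$. There are $2^{|E|}$ lifts. We define $\tau_e$ using the gains $q$. If $R_i=\mathsf R(x_i)$, then

$$
\cos(\alpha_e(R)/2)=|\tau_e(xx^*)|,\qquad \cos(h(C)/2)=|\operatorname{Re}q(C)|. \tag{7}
$$

We compare the set of attainable residual bounds with its SDP counterpart:

$$
\begin{aligned}
\mathcal T&=\{t\in[0,1]^E\mid \text{some }R\text{ has }t_e\le\cos(\alpha_e(R)/2)\text{ for all }e\},\\
\mathcal T_q&=\{t\in[0,1]^E\mid \text{some }X\succeq O\text{ with unit diagonal has }t_e\le\tau_e(X)\text{ for all }e\}.
\end{aligned}
$$

Neither set contains the other in general. Passing to $\mathcal T_q$ drops the rank constraint, but it also fixes the signs in (7).

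**Proposition 4.1.** *We have $\mathcal T=\mathcal T_q$ if and only if the lift $q$ has nonnegative cycles.*

*Proof.* Suppose that $q$ has nonnegative cycles. The first assertion of Lemma 3.4 and (7) give $\mathcal T_q\subseteq\mathcal T$. The second assertion, applied to rank-one matrices, gives $\mathcal T\subseteq\mathcal T_q$.

Conversely, suppose that $\operatorname{Re}q(C)<0$, and fix $e\in C$. Let $t$ equal $1$ on the path $C\setminus e$ and $0$ elsewhere. Measurements on a path can be fitted exactly, so $t\in\mathcal T$.

Suppose that $X=YY^*$ certifies $t\in\mathcal T_q$, where $Y$ has unit rows $Y_i$. For each arc $f:i\to j$ of the path, $\|Y_i-q_fY_j\|^2=2-2\tau_f(X)=0$. Hence $\tau_e(X)=\operatorname{Re}q(C)<0=t_e$, a contradiction. ∎

For such a lift, the feasibility of arbitrary bounds $\alpha_e\le\theta_e$ is an SDP feasibility problem. Likewise, the least possible maximum residual is given by a linear SDP.

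### 4.2 Exactness and uniqueness

A lift with positive cycles is easy to find when it exists. Choose any signs on a spanning tree, and choose the remaining signs so that the fundamental cycles are positive. A substitution $q_e\mapsto\sigma_i\sigma_jq_e$, with $\sigma\in\{\pm1\}^n$, preserves all cycle products. Such a substitution makes any lift with positive cycles agree with the chosen one on the tree, and hence on every edge.

**Theorem 4.2.** *Let $q$ be a lift with positive cycles. Let each $f_e\in C^1[0,1]$ be convex with $f_e'<0$. Then the convex program*

$$
\min\Big\{\sum_e f_e(t_e)\ \Big|\ 0\le t_e\le\tau_e(X),\ X\succeq O,\ X_{ii}=1\Big\} \tag{8}
$$

*has a unique solution, and its matrix part has the form $xx^*$. The rotations $R_i=\mathsf R(x_i)$ form the unique minimizer of $\sum_e f_e(\cos(\alpha_e(R)/2))$.*

*Moreover, $x_i\bar x_j$ is a positive combination of the products $q(P)$ over the paths $P$ from $i$ to $j$. Each residual $\alpha_e(R)$ is at most the largest loop error of a cycle through $e$, and is zero if there is no such cycle.*

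Problem (RA) is the case $f_e(t)=4w_e\arccos^2t$. Indeed, $f_e'(\cos\beta)=-8w_e\beta/\sin\beta$ is negative, extends continuously to $\beta=0$, and increases with $\cos\beta$.

*Proof.* Let $t^\circ$ be optimal in (8), and put $\omega_e=-f_e'(t^\circ_e)>0$. By first-order optimality, $t^\circ$ maximizes $\omega^Tt$ over $\mathcal T_q$. By the gradient inequality for the $f_e$, so does every other optimal $t$.

Apply Lemma 3.3 with weights $\omega$ and unit diagonal to obtain $x$ and $L=L(\lambda,\omega q)$. Every $\tau_e(xx^*)$ is nonnegative, since otherwise Lemma 3.4 would improve on $xx^*$. Thus

$$
\max_{t\in\mathcal T_q}\omega^Tt=\sum_e\omega_e\tau_e(xx^*)=\tfrac12\sum_i\lambda_i.
$$

If $(t,X)$ is optimal in (8), then $\sum_e\omega_e\tau_e(X)\ge\omega^Tt=\frac12\sum_i\lambda_i$. The uniqueness in Lemma 3.3 gives $X=xx^*$, and then $t_e=\tau_e(xx^*)$ for all $e$.

Since $\mathcal T=\mathcal T_q$ and the $f_e$ decrease, the rotation problem has the same value as (8). The rotations $\mathsf R(x_i)$ attain it.

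Let $R_i'=\mathsf R(z_i)$ be any minimizer, and choose signs with $s_e\tau_e(zz^*)\ge0$. The vector $(s_e\tau_e(zz^*))_e$ lies in $\mathcal T=\mathcal T_q$ and is optimal for (8). Hence $z^*L(\lambda,s\omega q)z=0$ by (2).

By Theorem 3.2(ii), this matrix is positive semidefinite, so it is singular. Part (iii) gives $s_e=\sigma_i\sigma_j$. Therefore $(\sigma_iz_i)_i\in\ker L$, so $\sigma_iz_i=x_ic$ for a unit quaternion $c$. Thus $R_i'=R_i\mathsf R(c)$.

Finally, let $U=V\setminus j$. The equation $Lx=0$ gives $x_U=-L[U]^{-1}L_{Uj}x_j$, and (3) yields the path representation.

For an arc $e:i\to j$, it follows that $q_ex_j\bar x_i$ is a positive combination of $1$ and the products $q(C)$ over the cycles through $e$. These satisfy $\arg q(C)=h(C)/2<\pi/2$. A circular cone of half-angle below $\pi/2$ is convex, which gives the bound on $\alpha_e(R)$. ∎

### 4.3 Main result for rotation averaging

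A *theta subgraph* is a union of three internally disjoint paths with the same two ends.

**Theorem 4.3.** *Let $G$ be connected, and suppose that no loop error equals $\pi$. The following are equivalent.*

(a) *Some lift has positive cycles.*

(b) *Every theta subgraph has a lift with positive cycles.*

(c) *$\mathcal T=\mathcal T_q$ for some lift $q$.*

(d) *$\mathcal T$ is convex.*

(e) *Problem (RA) has a unique minimizer for every choice of positive weights.*

*Proof.* Proposition 4.1 gives (a)⇒(c), and (c)⇒(d) is clear. Theorem 4.2 gives (a)⇒(e). We prove the three remaining implications.

**(d)⇒(b).** Fix a lift $q$ and a theta subgraph with paths $P_1,P_2,P_3$ from $u$ to $v$. Put $p_k=q(P_k)$ and $\gamma_{kl}=\operatorname{Re}(p_k\bar p_l)$. These numbers are nonzero by (7). Changing the lift changes the signs of the $p_k$. So the subgraph has a lift with positive cycles exactly when

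$$
\gamma_{12}\gamma_{13}\gamma_{23}>0. \tag{9}
$$

Suppose that the product is negative.

Intersect $\mathcal T$ with the conditions $t_e=1$ on all edges of the three paths except their first edges. Then project onto those three first edges. With $z=x_v\bar x_u$, the result is the compact convex set

$$
\mathcal T_0=\{t\in[0,1]^3\mid \text{some unit }z\text{ has }t_k\le|\operatorname{Re}(p_kz)|\text{ for all }k\}.
$$

For $w>0$, its support function is $N(w)=\max_{s\in\{\pm1\}^3}|\sum_k s_kw_kp_k|$.

An odd number of the three terms $s_ks_l\gamma_{kl}$ are negative, and any one of them can be made the only negative one. Hence

$$
N(w)^2=\|w\|^2+2\sum_{k<l}w_kw_l|\gamma_{kl}|-4\min_{k<l}w_kw_l|\gamma_{kl}|.
$$

At $w=(|\gamma_{23}|,|\gamma_{13}|,|\gamma_{12}|)$, the three terms in the minimum are equal and have distinct gradients. So $N$ is not differentiable there, and $w^Tt$ has more than one maximizer over $\mathcal T_0$.

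However, every maximizer has $t_k=|\operatorname{Re}(p_kz)|$, where $\bar z$ is one of the finitely many normalized vectors $\sum_k s_kw_kp_k$. The set of maximizers is therefore finite with at least two points. This contradicts convexity.

**(b)⇒(a).** Choose a spanning tree and a lift whose fundamental cycles are positive. We prove $\operatorname{Re}q(C)>0$ by induction on the number of non-tree edges of $C$.

If there are at least two, deleting them splits $C$ into at least two segments. Take a shortest tree path $P$ joining vertices of different segments. It has no inner vertex on $C$ and no edge of $C$. So $C\cup P$ is a theta subgraph.

Each of its other two cycles has fewer non-tree edges than $C$, and is positive by induction. Inequality (9) then shows that $C$ is positive.

**(e)⇒(a).** Normalize $R_1=I$. By compactness and uniqueness, the minimizer $R(w)$ is continuous in $w>0$.

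We first show that no residual of $R(w)$ equals $\pi$. For a fixed lift $q$, the objective of (RA) equals $\min_sF_s(x)$, where $s\in\{\pm1\}^E$ and

$$
F_s(x)=4\sum_e w_e\arccos^2\big(s_e\tau_e(xx^*)\big).
$$

Let $x$ lift $R(w)$. Whenever $s_e\tau_e(xx^*)\ge0$ for all $e$, the point $x$ minimizes $F_s$ on the product of unit spheres, and $F_s$ is differentiable at $x$.

If $\tau_e(xx^*)=0$ for some arc $e:i\to j$, then two such sign vectors differ only at $e$. Subtracting their stationarity conditions shows that $\operatorname{Re}(\bar x_iq_ex_j)$ has zero tangential gradient in $x_j$. This is impossible, because a nonzero linear functional has no critical point on the sphere at which it vanishes.

Consequently $R_i(w)^{-1}M_eR_j(w)$ has a unique quaternion lift $r_e(w)$ with positive real part. This lift is continuous in $w$, and $\arg r_e=\alpha_e/2$. For every cycle,

$$
\operatorname{Re}r(C)=\pm\cos(h(C)/2)\neq0.
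$$

The set of positive weights is connected, so the sign does not depend on $w$.

To find the sign, let $C=(e_1,\dots,e_k)$ have vertices $v_0,\dots,v_k=v_0$. Give its edges weight $1$ and all other edges weight $\varepsilon$. Choose a rotation $B$ with $B^k=M_{e_1}\cdots M_{e_k}$ and $\angle B=h(C)/k$.

The recursion $R_{v_0}=I$, $R_{v_l}=M_{e_l}^{-1}R_{v_{l-1}}B$ closes up, and it gives residual $h(C)/k$ on each edge of $C$. The minimizer therefore satisfies

$$
\Big(\sum_{e\in C}\alpha_e\Big)^2\le k\sum_{e\in C}\alpha_e^2\le h(C)^2+k\varepsilon\pi^2|E|.
$$

For small $\varepsilon$ the right side is below $\pi^2$, and (1) gives $\operatorname{Re}r(C)>0$.

Thus, for any fixed $w$, all cycles of $r(w)$ are positive. The gains $x_ir_e\bar x_j$ form a lift with positive cycles. ∎

### 4.4 Sharp thresholds

**Corollary 4.4.** *Let $G$ be connected, and suppose that one of the following holds.*

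(i) *Every cycle has loop error less than $2\pi/3$.*

(ii) *Some rotations $R^\circ$, for instance the true ones, satisfy $\sum_{e\in C}\alpha_e(R^\circ)<\pi$ on every cycle.*

*Then, for all positive weights, (RA) has a unique minimizer, and it is obtained from (8) with the spanning tree lift. Neither strict inequality can be replaced by a weak one.*

*Proof.* (i) In a theta subgraph, (7) gives $|\gamma_{kl}|>1/2$. Choose signs so that $\gamma_{12},\gamma_{13}>1/2$. Then $p_2$ and $p_3$ both make an angle below $\pi/3$ with $p_1$, so $\gamma_{23}>-1/2$. Hence $\gamma_{23}>1/2$, and condition (b) of Theorem 4.3 holds.

(ii) Let $x$ lift $R^\circ$, and choose $q_e$ with $\arg(\bar x_iq_ex_j)=\alpha_e(R^\circ)/2$. By (1), this lift has positive cycles.

In both cases Theorem 4.2 applies. Sharpness is shown in Section 5.2. ∎

In particular, noise below $\pi/n$ on every edge suffices on every connected graph with $n$ vertices.

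## 5 Examples

### 5.1 Example 1.1

The matrix $4I-A$ is positive definite by diagonal dominance, since $1+2\sqrt2<4$. So Assumption 2.1 holds whenever the relaxation is feasible.

Let $y_1$ be the multiplier of the first constraint, and let $y_{ij}$ be those of the edge constraints. A nonnegative diagonal of $S(y)$ requires $y_1\ge5/4$. Therefore

$$
-S(y)_{ij}=\big(y_1-c_{ij}+\tfrac12y_{ij}\big)A_{ij}\in K_{ij}:=\mathbb R_+A_{ij},
$$

which is (C1). With $q_{ij}=A_{ij}/|A_{ij}|$, the seven cycles have the following values.

| Cycles | $\operatorname{Re}q(C)$ | Loop error |
|---|---|---|
| four triangles | $1/\sqrt2$ | $90^\circ$ |
| three 4-cycles | $1/2$ | $120^\circ$ |

So (C2) holds, and the relaxation is exact.

The gains $q$ also define a rotation averaging instance, with quarter-turns about three perpendicular axes. It lies outside Corollary 4.4(i), but Theorem 4.2 solves it for all positive weights.

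### 5.2 Sharpness

**The loop error bound.** Take three parallel edges carrying rotations by $0$ and $\pm2\pi/3$ about one axis. All loop errors equal $2\pi/3$. The lifts $1,e^{\pm\mathbf i\pi/3}$ have inner products $\frac12,\frac12,-\frac12$, so (9) fails. By Theorem 4.3, some positive weights give more than one minimizer. Two of the three cycles are positive, so testing a cycle basis is not enough.

**The noise bound.** Take two parallel edges carrying rotations by $\pm\pi/2$ about one axis, with equal weights. The residuals always sum to at least $\pi$. The identity and the half-turn about that axis both give residuals $(\pi/2,\pi/2)$. So both are minimizers, and the identity has total noise exactly $\pi$.

**Condition (C2).** Over $\mathbb H$, the bound $0$ in (C2) cannot be lowered to $-\frac14|a_1\cdots a_k|$. Let $p_1,\dots,p_5$ be unit quaternions forming a regular simplex, so that their pairwise inner products are $-\frac14$. On the graph $K_{2,5}$, take the zero objective and the constraints

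$$
|u|=|v|=|z_k|=1,\qquad \operatorname{Re}(\bar z_kv)\ge1,\qquad \operatorname{Re}(\bar up_kz_k)\ge0\qquad(k\in[5]).
$$

They force $z_k=v$ and $\operatorname{Re}(p_kv\bar u)\ge0$ for all $k$. This is impossible, because the $p_k$ span $\mathbb H$ and sum to zero. The relaxation is feasible: take the block diagonal matrix with a $1$ for $u$ and an all-ones block for the other variables.

### 5.3 The residual angles do not form a convex set

The cosine coordinates in $\mathcal T$ cannot be replaced by the angles themselves, even for arbitrarily small noise.

Let $A$ and $B$ be small nontrivial rotations about different axes. Double each edge of a triangle, and give the three pairs the measurements

$$
(I,A),\qquad (I,B),\qquad (I,(AB)^{-1}).
$$

One configuration fits all the first measurements exactly, and another fits all the second ones.

Suppose that a configuration has residuals bounded by the average of these two residual vectors. Then each relative rotation is the geodesic midpoint of its two measurements. This gives $A^{1/2}B^{1/2}=(AB)^{1/2}$. Squaring shows that $A^{1/2}$ and $B^{1/2}$ commute, which is false.

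## 6 Concluding remarks

The rank bound behind the bipartite exactness condition needs only nonnegative real parts of cycle products. Under Assumption 2.1, this gives exact SDP relaxations for QCQPs with noncommuting data on arbitrary graphs. For rotation averaging without half-turn loop errors, the existence of a lift with positive cycles is both necessary and sufficient for convexity of $\mathcal T$, and for uniqueness under all positive weights.

The results have three limitations.

- For a given QCQP, Theorem 3.5 is only a sufficient condition. Over $\mathbb H$, the best possible constant in (C2) lies between $-1/4$ and $0$, and we have not determined it.
- The cycle conditions involve all cycles, and we give no polynomial-time test for them. Because they must hold for all weights, they can be more restrictive than spectral conditions on well-connected graphs with comparable weights.
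- Theorem 4.2 does not cover the chordal cost, which is concave in $t_e$, or rotations in higher dimensions. Lemma 3.1 relies on the numbers $g_U(u)$ being real, whereas for general orthogonal blocks they are matrices.
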